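# Two Thresholds for Integral Upper Bounds on Uniform Approximation by Perceptron Networks

Claude

*Autonomous unpublished manuscript*

Uniform approximation of perceptron networks with infinitely many hidden units by finite ones is investigated for bounded, locally absolutely continuous activation functions $\sigma$ that may oscillate at infinity. If $\sigma'(t)=O(1/|t|)$, the $\mathcal L^1$-norm of the output weights bounds the variational norm, with closures taken in the supremum norm on $\mathbb R^d$. If $\sigma'(t)=O(1/(|t|\log|t|))$, it also yields the rate $n^{-1/2}$ for networks with $n$ units. Among conditions given by a monotone majorant of $|t\sigma'(t)|$, both are shown to be best possible. Beyond the first threshold, some activation function admits an infinite network that is no closer to any finite network than to zero. Beyond the second, some activation function admits no rate at all, even on a cube.

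## 1 Introduction

A network with a continuum of hidden units can be implemented only after the continuum is replaced by a finite set. One may ask whether this can be done with arbitrarily small error and no increase in the total output weight, and if so, how many units are needed.

In Hilbert spaces the two questions are answered together. By a theorem of Maurey (see Pisier, 1981), Jones (1992), and Barron (1993), a point of the closed convex hull of a bounded set lies within $O(n^{-1/2})$ of a combination of $n$ elements of the set. Kainen and Kůrková (2009), following Girosi and Anzellotti (1993), used the Bochner integral to bound the variational norm of an infinite network by the $\mathcal L^1$-norm of its output weights. They deduced rates in Hilbert and $\mathcal L^q$ spaces. Their bound on variation also covers the supremum norm, provided that the weighted units depend continuously on their parameters, and they conjectured that measurability should be enough. Kůrková (2012) and Kainen and Vogt (2013) later weakened the hypothesis in several settings.

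For the supremum norm, both steps of this argument break down. No rate is valid for all dictionaries (Donahue, Gurvits, Darken, & Sontag, 1997; see also Ivanov & Kadets, 2026), and perceptrons on $\mathbb R^d$ do not depend continuously on their parameters. The bound on variation itself can fail. For example, finite cosine networks are almost periodic, so they cannot approach a nonzero function that vanishes at infinity.

Positive results have come from the theory of empirical processes (Barron, 1992; Girosi, 1995; Yukich, Stinchcombe, & White, 1995; Gurvits & Koiran, 1997). It gives the rate $O(\sqrt{d/n})$ for Heaviside perceptrons, and hence for activation functions of finite total variation. Better exponents are known for the Heaviside function (Ma, Siegel, & Xu, 2022) and for powers of the rectified linear unit (Siegel, 2025). Van Nuland (2024) described the uniform closure of networks on $\mathbb R^d$ for continuous activation functions with limits at $\pm\infty$. Talagrand (1987) and van Handel (2013) gave general combinatorial criteria for the uniform convergence of sample means. Failure of sampling, however, does not exclude approximation by well-chosen units.

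In this letter, we locate the boundary between the behavior of step functions and that of the cosine. There turn out to be two boundaries. The bound on variation holds when the total variations of a bounded activation function on $[-2,2]$ and on the intervals $\pm[T,2T]$ are uniformly bounded. The rate $n^{-1/2}$ holds when the same is true for the longer intervals $\pm[T,T^2]$. Both classes contain functions with no limit at infinity, which cannot be uniformly approximated by functions of finite total variation. Matching lower bounds are proved against all networks, with no restriction on input or output weights. To our knowledge, neither threshold has been identified before.

Several of our devices are borrowed. The proof of the rate uses a basis of maximal volume, as in Auerbach's lemma and the barycentric spanners of Awerbuch and Kleinberg (2008). It also uses a count of cells familiar from tropical geometry (Develin & Sturmfels, 2004) and the sampling argument of Dudley (1978). Storing many patterns in distant parts of one activation function is an idea of Maiorov and Pinkus (1999), who used it to make approximation easier.

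Section 2 fixes notation and states the main theorem. The bound on variation is proved in section 3 and the rate in section 4. Section 5 contains the lower bounds, and section 6 lists what remains open. Three standard tools are stated in the appendix.

## 2 Outline of the Approach

For a nonempty set $\Omega\subseteq\mathbb R^d$, let $\|h\|_\Omega:=\sup_{x\in\Omega}|h(x)|$, and let $\|h-A\|_\Omega$ be the corresponding distance from $h$ to a set $A$ of functions. Put $D:=d+1$. A bounded Borel function $\sigma:\mathbb R\to\mathbb R$ and a parameter $y=(v,b)\in\mathbb R^D$ define the perceptron

$$\Phi_\sigma(y)(x):=\sigma(v\cdot x+b)=\sigma(\xi\cdot y),\qquad \xi=(x,1).$$

We write $G_\sigma:=\Phi_\sigma(\mathbb R^D)$. For a set $G$ of functions, $\operatorname{span}_nG$ consists of all linear combinations of at most $n$ of its elements. The $G$-variation is

$$\|f\|_G:=\inf\{c>0\mid f/c\in\operatorname{cl}\operatorname{conv}(G\cup-G)\},$$

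with the closure taken in $\|\cdot\|_\Omega$. Logarithms are natural, and $C$ denotes absolute constants that may change from line to line.

By an *infinite network* we mean a function

$$f(x)=\int_Yw(y)\,\Phi_\sigma(y)(x)\,d\mu(y),\tag{2.1}$$

where $Y\subseteq\mathbb R^D$ is a nonempty Borel set, $\mu$ is a Borel measure on $Y$, and $w$ is a Borel function with $\|w\|_1:=\int_Y|w|\,d\mu<\infty$. The first estimate under study is

$$\|f\|_{\Phi_\sigma(Y)}\le\|w\|_1.\tag{2.2}$$

The second concerns the worst-case error

$$e_n(\sigma,\Omega):=\sup\{\|f-\operatorname{span}_nG_\sigma\|_\Omega\mid f\text{ has the form 2.1 with }\|w\|_1\le1\}.$$

When $|\sigma|\le1$, the zero network gives $e_n(\sigma,\Omega)\le1$.

If $v$ and $v'$ are linearly independent, then $\|\Phi_\sigma(v,b)-\Phi_\sigma(v',b')\|_{\mathbb R^d}=\sup\sigma-\inf\sigma$. Thus for $\Omega=\mathbb R^d$, $d\ge2$, and nonconstant $\sigma$, the mapping $\Phi_\sigma$ is nowhere continuous.

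For a monotone function $\eta:[2,\infty)\to(0,\infty)$, let $\Sigma_\eta$ be the class of locally absolutely continuous functions $\sigma:\mathbb R\to[-1,1]$ such that

$$|t\sigma'(t)|\le\eta(|t|)\quad\text{for almost all }|t|\ge2.$$

**Theorem 1.** *Let $d\ge1$, and let $\eta$ be positive and monotone.*

- *(i) For $\Omega=\mathbb R^d$, inequality 2.2 holds for all $\sigma\in\Sigma_\eta$ and all infinite networks if and only if $\eta$ is bounded.*
- *(ii) Let $\Omega\subseteq\mathbb R^d$ have nonempty interior. If $\eta(t)\log t$ is bounded, then $e_n(\sigma,\Omega)=O(n^{-1/2})$ for every $\sigma\in\Sigma_\eta$. Otherwise there is $\sigma\in\Sigma_\eta$ with $e_n(\sigma,\Omega)=1$ for all $n$.*

The positive parts will be proved for larger classes, which allow jumps. Let $\operatorname{TV}(\sigma,J)$ be the total variation of $\sigma$ on an interval $J$. Define

$$V_1(\sigma):=\max\Big\{\sup|\sigma|,\ \operatorname{TV}(\sigma,[-2,2]),\ \sup_{T\ge2,\ \pm}\operatorname{TV}(\sigma,\pm[T,2T])\Big\},$$

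and define $V_2(\sigma)$ in the same way with $[T,T^2]$ in place of $[T,2T]$. The integrals $\int_T^{2T}dt/t$ and $\int_T^{T^2}dt/(t\log t)$ both equal $\log2$. So $V_1$ is finite on $\Sigma_\eta$ when $\eta$ is bounded, and $V_2$ is finite on $\Sigma_\eta$ when $\eta(t)\log t$ is bounded. Theorem 1 therefore follows from theorems 2 to 5 below. As an example, $V_2$ is finite for $h(\log\log(3+t^2))$ whenever $h$ is bounded and Lipschitz.

The two scales arise as follows. A fixed measure can be split into pieces, on each of which most values of $|\xi\cdot y|$ are within a bounded ratio of one another. This leads to the intervals $[T,2T]$. A rate, in contrast, must hold for all measures at once, including those spread over many orders of magnitude. We show that $\log|\xi\cdot y|$ then behaves like a sum $r+u$ of a term set by the input and a term set by the unit. Up to a factor of two, this sum is $\max(r,u)$. Hence the relevant interval $[T,T^2]$ is selected by the input alone or by the unit alone. On finer scales the two terms interact, and $\sigma$ can act as a lookup table.

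## 3 Upper Bound on Variation in the Supremum Norm

For probability measures $P$ and $P'$ on $\mathbb R^D$, let $\Delta(P,P')$ be the supremum of $|P(H)-P'(H)|$ over all open and closed affine half-spaces $H$. We use a form of Koksma's inequality.

**Lemma 1.** *If $h:\mathbb R\to\mathbb R$ has finite total variation, then for all $\xi\in\mathbb R^D$,*

$$\Big|\int h(\xi\cdot y)\,d(P-P')(y)\Big|\le\operatorname{TV}(h,\mathbb R)\,\Delta(P,P').$$

**Proof.** By the Jordan decomposition, we may assume that $h$ is nondecreasing. Then $h(t)=\inf h+\int_{\inf h}^{\sup h}\mathbf 1\{h(t)>a\}\,da$. Each set $\{y\mid h(\xi\cdot y)>a\}$ is a half-space, the empty set, or $\mathbb R^D$, so integration over $a$ gives the claim. ∎

**Theorem 2.** *If $V_1(\sigma)<\infty$, then every infinite network satisfies $\|f\|_{\Phi_\sigma(Y)}\le\|w\|_1$, for every $\Omega\subseteq\mathbb R^d$.*

**Proof.** By scaling, assume $V_1(\sigma)\le1$. Call a measure *pure* if it is concentrated on a linear subspace $E$ and vanishes on all proper linear subspaces of $E$.

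Every finite positive measure on $\mathbb R^D$ is a countable sum of pure measures. To see this, proceed through $k=0,\dots,D$, and suppose that the remaining measure vanishes on subspaces of dimension less than $k$. Distinct $k$-dimensional subspaces then meet in null sets, so only countably many have positive mass. Remove the restrictions to these subspaces. After step $D$, nothing remains.

Applying this to $w^+\mu$ and $w^-\mu$, we obtain a uniformly convergent expansion $f=\sum_k\pm c_kf_k$ with $c_k>0$ and $\sum_kc_k=\|w\|_1$. Each $f_k$ has the form $\int\Phi_\sigma(y)\,dP(y)$, understood pointwise, for a pure probability measure $P$ concentrated on $Y$. It suffices to show that such a function lies in $\operatorname{cl}\operatorname{conv}\Phi_\sigma(Y)$.

Let $E$ be the subspace associated with $P$. The case $E=\{0\}$ is trivial. Otherwise, for each $\varepsilon>0$ there is $\delta\in(0,1)$ such that

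$$P\{y\mid |e\cdot y|\notin[\delta,1/\delta]\}\le\varepsilon\quad\text{for all unit vectors }e\in E.\tag{3.1}$$

If not, there would be unit vectors $e_k\to e$ in $E$ and numbers $\delta_k\to0$ violating inequality 3.1. But the indicators of the corresponding sets tend to zero wherever $e\cdot y\ne0$, which is $P$-almost everywhere. This contradicts dominated convergence.

Let $P'$ be a probability measure on $E$, let $0\ne\xi\in E$, and put $A:=\{t\mid\delta|\xi|\le|t|\le|\xi|/\delta\}$. Each half of $A$ is covered by $[-2,2]$ and at most $K:=\lceil\log_2\delta^{-2}\rceil$ intervals $\pm[T,2T]$ with $T\ge2$. Hence $\sigma\mathbf 1_A$ has total variation at most $2K+6$, while $\mathbf 1_A$ has total variation $4$. Inequality 3.1 and lemma 1, applied to both functions, give

$$\Big|\int\sigma(\xi\cdot y)\,d(P-P')(y)\Big|\le(2K+10)\,\Delta(P,P')+2\varepsilon.$$

The left side vanishes at $\xi=0$ and depends only on the projection of $\xi$ onto $E$. So the estimate holds for all $\xi\in\mathbb R^D$. By proposition 1, there are finitely supported $P'$ on $Y\cap E$ with $\Delta(P,P')$ arbitrarily small. As $\varepsilon$ was arbitrary, the proof is complete. ∎

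## 4 Rates of Uniform Approximation

Throughout this section, $\Lambda:=\log\log(d+100)$.

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $V_2(\sigma)<\infty$, every infinite network satisfies*

$$\|f-\operatorname{span}_n\Phi_\sigma(Y)\|_{\mathbb R^d}\le C\,V_2(\sigma)\,\|w\|_1\sqrt{\frac{d\log\Lambda}{n}}$$

*for all positive integers $n$. The bound is achieved with output weights $\pm\|w\|_1/n$.*

The proof rests on a description of where the numbers $\xi\cdot y_i$ can lie. Put

$$B_0:=[-eD^2,eD^2],\qquad B(r):=\{t\mid e^r\le|t|\le e^{4r}\}\quad(r\ge1).$$

**Lemma 2.** *Let $y_1,\dots,y_m\in\mathbb R^D$, $m\ge D$. Then $\mathbb R^D$ can be divided into at most $(6m/D)^{4D}$ classes, each with an associated partition of $\{1,\dots,m\}$ into possibly empty sets $I_0,\dots,I_D$, such that:*

- *(i) For each $i\in I_0$ there is one set $A_i$, equal to $B_0$ or to some $B(u)$, that contains $\xi\cdot y_i$ for all $\xi$ in the class.*
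- *(ii) For each $\xi$ in the class and each $j\ge1$, some $B(r)$ contains $\xi\cdot y_i$ for all $i\in I_j$.*

**Proof.** Indices of zero vectors are placed in $I_0$. Delete these vectors and append a basis of $\mathbb R^D$. It suffices to treat the resulting spanning list of $m'$ nonzero vectors, where $D\le m'\le2m$.

Given $\xi$, set $\tau_i:=\max(1,|\xi\cdot y_i|)$. Choose a set $S$ of $D$ indices that maximizes $|\det(y_j/\tau_j)_{j\in S}|$, and write $y_i=\sum_{j\in S}c_{ij}y_j$. By Cramer's rule, $|c_{ij}|\tau_j\le\tau_i$. The numbers $z_{ij}:=\log|c_{ij}|\in[-\infty,\infty)$ depend only on $S$. The numbers $\rho_i:=\max_{j\in S}(z_{ij}+\log\tau_j)$ are finite and satisfy

$$e^{\rho_i}\le\tau_i,\qquad|\xi\cdot y_i|\le De^{\rho_i}.\tag{4.1}$$

Let $\pi(i)$ be the least $j$ attaining the maximum that defines $\rho_i$.

We claim that for fixed $S$, the map $\pi$ is determined by the sizes $m_j$ of its fibers. Let $\pi$ and $\pi'$ come from $\xi$ and $\xi'$ and have the same fiber sizes. For each $i$,

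$$z_{i\pi(i)}+\log\tau_{\pi(i)}\ge z_{i\pi'(i)}+\log\tau_{\pi'(i)}.\tag{4.2}$$

On summation over $i$, the terms containing $\tau$ cancel, leaving $\sum_iz_{i\pi(i)}\ge\sum_iz_{i\pi'(i)}$. By symmetry, these finite sums are equal. Thus equality holds in inequality 4.2 for every $i$, and so $\pi(i)\le\pi'(i)$. By symmetry again, $\pi=\pi'$.

Call an index $i$ *small* if $\rho_i<\log(eD)$. By inequalities 4.1, small indices satisfy $\xi\cdot y_i\in B_0$, and all others satisfy

$$\rho_i\le\log|\xi\cdot y_i|\le2\rho_i.\tag{4.3}$$

Consider the indices of the fiber $\pi^{-1}(j)$ that are not small, if there are any. Let $z_j^*$ be the least of their values $z_{ij}$. For these indices,

$$\rho_i=r_j+u_i,\qquad r_j:=z_j^*+\log\tau_j\ge1,\qquad u_i:=z_{ij}-z_j^*\ge0.$$

Call such an index *free* if $u_i\le r_j$ and *pinned* otherwise. By inequality 4.3, $\xi\cdot y_i$ belongs to $B(r_j)$ for free indices and to $B(u_i)$ for pinned ones.

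Classify the vectors $\xi$ by $S$, $\pi$, and the labels small, free, and pinned. These data determine the numbers $u_i$. Hence properties i and ii hold if $I_0$ consists of the small and pinned indices, and $I_1,\dots,I_D$ are the sets of free indices in the $D$ fibers.

It remains to count the classes. When a fiber is ordered by $z_{ij}$, the small indices come first, then the free ones, and then the pinned ones. So the fiber has at most $(m_j+1)^2$ labelings. By the inequality of arithmetic and geometric means, $\prod_j(m_j+1)\le(2m'/D)^D$. The number of classes is therefore at most

$$\binom{m'}{D}\binom{m'+D-1}{D-1}\Big(\frac{2m'}D\Big)^{2D}\le(8e^2)^D\Big(\frac{m'}D\Big)^{4D}\le\Big(\frac{6m}D\Big)^{4D}.\qquad∎$$

**Lemma 3.** *Let $V_2(\sigma)\le1$, $0<\varepsilon\le1$, and $y_1,\dots,y_m\in\mathbb R^D$ with $m\ge D$. Then $\mathbb R^D$ can be divided into $K$ sets, where*

$$\log K\le\frac{CD}{\varepsilon}\log\frac{2m\Lambda}{D\varepsilon},$$

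*so that $\max_i|\sigma(\xi\cdot y_i)-\sigma(\xi'\cdot y_i)|\le3\varepsilon$ whenever $\xi$ and $\xi'$ lie in the same set.*

**Proof.** A set of $k$ points divides the line into $2k+1$ *cells*: the points themselves and the complementary open intervals. Call the set a *grid* for $A$ if $\sigma$ oscillates by at most $\varepsilon$ on every cell meeting $A$. Adding points preserves this property.

An interval $[a,b]$ with $\operatorname{TV}(\sigma,[a,b])\le V$ has a grid of at most $V/\varepsilon+2$ points. One can take its endpoints together with the points

$$\sup\{t\in[a,b]\mid\operatorname{TV}(\sigma,[a,t])\le l\varepsilon\},\qquad l=1,\dots,\lfloor V/\varepsilon\rfloor.$$

On each half of $B(r)$ the total variation is at most $2$, so $B(r)$ has a grid of exactly $k:=\lfloor8/\varepsilon\rfloor$ points. On $B_0$ the total variation is at most $1+2\lceil\log_2\log_2(eD^2)\rceil\le C\Lambda$, so $B_0$ has a grid of at most $Ck\Lambda$ points.

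Fix a class from lemma 2, and fix a grid for each $A_i$, $i\in I_0$. For each $\xi$ in the class and each $j\ge1$, choose a grid $\theta_{j1}<\dots<\theta_{jk}$ for the set $B(r)$ in property ii. These latter grids depend on $\xi$. Record the following data:

1. The signs of $\xi\cdot y_i-\theta$, for $i\in I_0$ and $\theta$ in the grid of $A_i$.
2. The signs of $\xi\cdot y_i-\theta_{jl}$, for $j\ge1$, $i\in I_j$, and $l\le k$.
3. For each $j\ge1$ and each of the $2k+1$ cells of its grid, in order, the integer $\lfloor\sigma(t)/\varepsilon\rfloor$ at one chosen point $t$ of the cell.

Suppose that $\xi$ and $\xi'$ have the same record. For $i\in I_0$, the numbers $\xi\cdot y_i$ and $\xi'\cdot y_i$ lie in one cell, so the values of $\sigma$ differ by at most $\varepsilon$. For $i\in I_j$ with $j\ge1$, they lie in corresponding cells of their respective grids. Item 3 then shows that the values differ by at most $3\varepsilon$.

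Items 1 and 2 are the signs of at most $Cmk\Lambda$ fixed affine functions of the $D(k+1)$ real variables $(\xi,(\theta_{jl}))$. By proposition 3, they take at most $(Cm\Lambda/D)^{D(k+1)}$ values. Item 3 takes at most $(4/\varepsilon)^{D(2k+1)}$ values. Multiplying these two bounds by $(6m/D)^{4D}$ proves the lemma. ∎

**Proof of Theorem 3.** By scaling, assume $V_2(\sigma)=1$ and $\|w\|_1=1$. We first bound the covering numbers of the family of functions $y\mapsto\sigma(\xi\cdot y)$.

Let $Q$ be a probability measure and $0<\varepsilon\le1$. Suppose that $N$ members of the family have pairwise distances greater than $\varepsilon$ in $\mathcal L^2(Q)$. Any two of them differ by at most $2$ everywhere, so they differ by more than $\varepsilon/2$ on a set of measure at least $\varepsilon^2/6$. Draw $m:=D+\lceil12\varepsilon^{-2}\log N\rceil$ independent points from $Q$. Since $N^2e^{-m\varepsilon^2/6}<1$, there is an outcome in which every pair differs by more than $\varepsilon/2$ at some sample point.

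Apply lemma 3 to these points with $\varepsilon/6$ in place of $\varepsilon$. It gives $N\le K$. For $X:=D^{-1}\log N$ we have $m/D\le12(1+X)/\varepsilon^2$, and therefore

$$X\le\frac{C_1}{\varepsilon}\Big(\log\frac{2\Lambda}\varepsilon+\log(1+X)\Big)$$

with an absolute constant $C_1$. Using $\log(1+X)\le\log a+(1+X)/a$ with $a=2C_1/\varepsilon$, we obtain

$$\log N\le\frac{CD}\varepsilon\log\frac{2\Lambda}\varepsilon.\tag{4.4}$$

A maximal separated set is an $\varepsilon$-net, so the covering numbers obey the same bound.

Let $P:=|w|\mu$. Put $s(y):=-1$ where $w(y)<0$, and $s(y):=1$ elsewhere. Multiplication by $s$ preserves distances in $\mathcal L^2(Q)$. Hence proposition 2 and inequality 4.4 apply to $\psi(\xi,y):=s(y)\sigma(\xi\cdot y)$. For independent $y_1,\dots,y_n$ with law $P$, they give

$$\mathbb E\,\Big\|f-\frac1n\sum_{i=1}^ns(y_i)\Phi_\sigma(y_i)\Big\|_{\mathbb R^d}\le\frac C{\sqrt n}\int_0^1\sqrt{\frac D\varepsilon\log\frac{2\Lambda}\varepsilon}\,d\varepsilon\le C\sqrt{\frac{d\log\Lambda}n}.$$

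Some outcome with all $y_i\in Y$ satisfies this bound. ∎

The factor $\sqrt d$ cannot be lowered. Let $\vartheta$ be the Heaviside function and $f(x):=d^{-1}\sum_i\vartheta(x_i)$. A network with $n<d$ units is constant on a linear subspace of dimension $d-n$. Such a subspace contains a point $x$ with at least $d-n$ coordinates equal to $1$. As $f(x)-f(-x)\ge1-2n/d$, the error is at least $1/4$ for $n\le d/4$.

## 5 Lower Bounds for Perceptron Networks

We begin with the bound on variation.

**Theorem 4.** *Let $\eta$ be positive, monotone, and unbounded. There is an infinitely differentiable $\sigma\in\Sigma_\eta$ such that for every $d\ge1$, the function*

$$f(x):=\int_{[1,2]\times[0,1]^d}\Phi_\sigma(y)(x)\,dy$$

*satisfies $\|f-\operatorname{span}_nG_\sigma\|_{\mathbb R^d}=\|f\|_{\mathbb R^d}=1$ for all $n$. In particular, $\|f\|_{G_\sigma}=\infty$.*

**Proof.** For each finite union $U\subset[1,2]$ of closed intervals with rational endpoints and each positive integer $l$, fix a smooth function $h:\mathbb R\to[0,1]$ supported in $U$ with $\int h>|U|-1/l$. Let $(h_k)$ be a sequence in which each of these functions and each of their negatives occurs infinitely often.

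As $\eta$ is nondecreasing and tends to infinity, we can choose $T_k\ge2$ with $T_{k+1}\ge(k+3)T_k$ and $\eta(T_k)\ge2\sup|h_k'|$. Define

$$\sigma(t):=\sum_kh_k(t/T_k).$$

The summands are supported in the disjoint intervals $[T_k,2T_k]$. Thus $\sigma$ is smooth and belongs to $\Sigma_\eta$.

Fix a term $h$ of the sequence, and let $k\to\infty$ through the indices with $h_k=h$. For all real $v\ne0$ and $b$,

$$\sigma(vT_k+b)\to h(v).\tag{5.1}$$

Indeed, for $v<0$ both sides are eventually zero. For $v>0$ the argument eventually lies between $2T_{k-1}$ and $T_{k+1}$, where $\sigma(vT_k+b)=h(v+b/T_k)$. By dominated convergence, $f(T_k,0,\dots,0)\to\int h$ along the same indices.

Now let $g$ be any finite network and $\varepsilon>0$. Choose $h$ that has $\int h>1-\varepsilon$ and vanishes at the first input weight of every unit of $g$. Units whose first input weight is zero contribute a constant $c$ on the first coordinate axis. By formula 5.1, $g(T_k,0,\dots,0)\to c$, both along the indices with $h_k=h$ and along those with $h_k=-h$. Hence

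$$\|f-g\|_{\mathbb R^d}\ge\max\Big\{\Big|\int h-c\Big|,\ \Big|\int h+c\Big|\Big\}>1-\varepsilon.$$

Since $|f|\le1$, the theorem follows. ∎

In this example the parameter set is compact, the weight is constant, and the unit is smooth in all variables. So joint smoothness cannot replace norm continuity in theorem 4 of Kainen and Kůrková (2009), however slightly the first threshold is exceeded.

Beyond the second threshold, there are finite networks for which deleting units is an optimal method of compression.

**Theorem 5.** *Let $\eta$ be positive and monotone, with $\eta(t)\log t$ unbounded. There is a Lipschitz function $\sigma\in\Sigma_\eta$ with the following property. For every $d\ge1$, every $\Omega\subseteq\mathbb R^d$ with nonempty interior, and every $N\ge1$, there are a network $f=N^{-1}\sum_{j=1}^N\Phi_\sigma(y_j)$ and a finite set $Z\subset\Omega$ such that*

$$\|f-\operatorname{span}_nG_\sigma\|_\Omega=\|f-\operatorname{span}_nG_\sigma\|_Z=1-\frac nN\qquad(0\le n\le N).$$

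The activation function will store the sequences given by the next lemma. A *run* is a set of consecutive integers.

**Lemma 4.** *Let $N\ge1$. For every sufficiently large integer $L$, with $M:=L^2$, there is a sequence $(a_p)_{p\in\mathbb Z}$ in $\{-1,0,1\}$, vanishing outside $[2,M]$, with the following property. For each $Q\subset\mathbb Z$ with $|Q|\le3N$ and each $\gamma\in\{-1,1\}$, every run of $L$ integers in $[3N+2,M]$ contains a $p$ such that*

$$a_{p+q}=0\quad(q\in Q),\qquad a_{p-3j}=\gamma\quad(1\le j\le N,\ -3j\notin Q).\tag{5.2}$$

**Proof.** Choose $a_2,\dots,a_M$ independently and uniformly. Elements of $Q$ outside $[-M,M]$ impose no condition. So there are at most $2M(2M+2)^{3N}$ choices of $Q$, $\gamma$, and the run to consider.

Fix one of them. For each $p$ in the run, condition 5.2 has probability at least $3^{-4N}$. It involves only the positions in $p+Q'$, where $Q':=Q\cup\{-3,-6,\dots,-3N\}$. Since $|Q'-Q'|\le16N^2$, a greedy selection gives at least $L/(16N^2)$ values of $p$ for which these sets are disjoint. The probability that all of them fail is at most $\exp(-3^{-4N}L/(16N^2))$. For large $L$, the sum of these probabilities over all choices is less than one. ∎

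**Proof of Theorem 5.** We may assume that $\eta$ is nonincreasing, since a nondecreasing $\eta$ can be replaced by the constant $\eta(2)$.

*The activation function.* For each $N$, fix $L_N$, $M_N$, and a sequence $(a_p^N)$ as in lemma 4, with $L_N$ so large that

$$M_N-3N-1\ge(7N+1)(N+2)L_N.\tag{5.3}$$

Since $s\,\eta(e^s)$ is unbounded as $s\to\infty$, we can successively choose real numbers $\lambda_N$ with

$$\lambda_1\ge4,\qquad\lambda_{N+1}\ge4(M_N+2)\lambda_N,\qquad\lambda_N\,\eta\big(e^{(M_N+1)\lambda_N}\big)\ge2.$$

Let $g_N$ be the piecewise linear interpolant of the values $g_N(p\lambda_N)=a_p^N$, $p\in\mathbb Z$. It is supported in $[\lambda_N,(M_N+1)\lambda_N]$, and these intervals are disjoint. Put $g:=\sum_Ng_N$, and define $\sigma(t):=g(\log t)$ for $t>0$ and $\sigma(t):=0$ for $t\le0$.

When $\log t$ lies in the $N$th interval, $|t\sigma'(t)|\le2/\lambda_N\le\eta(t)$ almost everywhere. Hence $\sigma$ is Lipschitz and belongs to $\Sigma_\eta$.

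Call the points $p\lambda_N$ with $1\le p\le M_N+1$ the *knots of level $N$*. The function $g$ is affine on each interval with no knot in its interior. Knots of levels $N$ and higher are at least $\lambda_N$ apart.

*The target.* Fix $N$ and drop it from $L_N$, $M_N$, $\lambda_N$, and $a_p^N$. Note that $g=g_N$ on $[\lambda/4,(M+2)\lambda]$. We first work in one variable, with

$$F(u):=\frac1N\sum_{j=1}^N\sigma(e^{-3j\lambda}u),\qquad u_p:=e^{p\lambda}\quad(3N+2\le p\le M).$$

Then $F(u_p)=N^{-1}\sum_ja_{p-3j}$.

*A single unit.* Let $v,b\in\mathbb R$ be arbitrary and put $t_p:=vu_p+b$. We claim that the range of $p$ splits into at most eight runs, on each of which one of the following holds:

- (a) $\sigma(t_p)$ is constant.
- (b) $t_p>0$ and $\sigma(t_p)=\alpha+\beta\log t_p$ for some constants $\alpha$ and $\beta$.
- (c) There is an integer $q$ such that $\sigma(t_p)=0$ whenever $a_{p+q-1}=a_{p+q}=a_{p+q+1}=0$.

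This is clear if $v=0$, so let $v\ne0$. Then $t_p$ is monotone in $p$. As $u_{p+1}/u_p>4$, the range consists of an initial run with $|v|u_p\le|b|/2$, at most one further index, and a final run with $|b|\le|v|u_p/2$. Any of these may be empty. A single index is a run of type a.

On the initial run, the unit vanishes if $b<0$. If $b>0$, then $\log t_p$ stays in an interval of length $\log3$, which contains at most one knot. This gives at most two runs of type b.

On the final run, the unit vanishes if $v<0$. If $v>0$, let $q$ be an integer nearest to $\lambda^{-1}\log v$. Then

$$|\log t_p-(p+q)\lambda|\le\lambda/2+\log2<3\lambda/4.$$

We divide the final run into four parts:

- If $p+q\le-1$, then $t_p<1$ and the unit vanishes.
- At most one index has $p+q=0$.
- If $1\le p+q\le M+1$, then $\sigma(t_p)=g_N(\log t_p)$, and the run has type c.
- If $p+q\ge M+2$, then $\log t_p$ exceeds all knots of levels up to $N$. It stays in an interval of length at most $(M+1)\lambda<\lambda_{N+1}$, which therefore contains at most one knot. This gives at most two runs of type b.

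Altogether there are at most $2+1+5=8$ runs, as claimed.

*A network.* Let $H$ be any univariate network with $n<N$ units. Its units make at most $7N$ cuts in the range of $p$. By inequality 5.3, there is a run $R$ of $(N+2)L$ indices on which each unit has a single type.

At the points $u_p$ with $p\in R$, the total contribution of the units of types a and b agrees with a function

$$E(u)=\alpha+\sum_i\beta_i\log(v_iu+b_i)$$

having at most $n$ logarithmic terms. Their arguments are positive on the interval spanned by these points. There $E'$ is a rational function whose numerator is zero or has degree less than $n$. By Rolle's theorem, $E$ is constant or has at most $n$ zeros on that interval.

Let $Q$ be the union of the triples $\{q-1,q,q+1\}$ belonging to the units of type c. Each triple contains one multiple of three, so at most $n$ of the numbers $-3j$ lie in $Q$. Divide $R$ into $N+2$ consecutive runs of length $L$. In the $k$th of these, choose $p_k$ satisfying condition 5.2 with $\gamma=(-1)^k$. Then

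$$H(u_{p_k})=E(u_{p_k}),\qquad(-1)^kF(u_{p_k})\ge1-n/N.$$

If $|F-H|<1-n/N$ at all these points, then $E$ takes strictly alternating signs at them. It is thus nonconstant and has at least $N+1$ zeros, which is impossible. Hence

$$\max_p|F(u_p)-H(u_p)|\ge1-n/N.\tag{5.4}$$

*Passage to $\Omega$.* Choose an interior point $z$ of $\Omega$. For small $\delta>0$, the set $Z$ of the points $z+(\delta u_p,0,\dots,0)$ lies in $\Omega$. Put $f(x):=F((x_1-z_1)/\delta)$. On the line containing $Z$, every perceptron restricts to a univariate perceptron in the variable $u$. So inequality 5.4 gives the lower bound for $n<N$, and the case $n=N$ is trivial. Deleting $N-n$ units of $f$ gives the matching upper bound on $\Omega$. ∎

Letting $N\to\infty$ gives $e_n(\sigma,\Omega)=1$, which completes the proof of theorem 1. A category argument in the manner of Shapiro (1964) turns this into a statement about a single function.

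**Corollary 1.** *Let $\sigma$ and $\Omega$ be as in theorem 5, and let $\varepsilon_n>0$ tend to zero. There is a Lebesgue integrable $w$ on $\mathbb R^{d+1}$ such that $f_w(x):=\int w(y)\Phi_\sigma(y)(x)\,dy$ satisfies*

$$\limsup_{n\to\infty}\varepsilon_n^{-1}\|f_w-\operatorname{span}_nG_\sigma\|_\Omega=\infty.$$

**Proof.** Write $E_n(w):=\|f_w-\operatorname{span}_nG_\sigma\|_\Omega$. In theorem 5, replace the point masses at $y_j$ by continuous probability densities concentrated near them. As $\sigma$ is continuous and $Z$ is finite, the values on $Z$ change arbitrarily little. Thus $\sup_{\|w\|_1\le1}E_n(w)=1$ for all $n$.

The sets $W_l:=\{w\mid E_n(w)\le l\varepsilon_n\text{ for all }n\}$ are closed in $\mathcal L^1(\mathbb R^{d+1})$. Suppose that $W_l$ contains a closed ball with center $w_0$ and radius $r>0$. Then for $\|w\|_1\le r$,

$$E_{2n}(w)\le E_n(w_0+w)+E_n(w_0)\le2l\varepsilon_n.$$

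This gives $r\le2l\varepsilon_n$ for all $n$, a contradiction. By Baire's theorem, some $w$ lies outside every $W_l$, $l=1,2,\dots$. ∎

For compact $\Omega$, the mapping $\Phi_\sigma$ of theorem 5 is continuous in the supremum norm. Rates can therefore fail for perceptrons even when all the hypotheses of the Bochner integral approach are met.

## 6 Conclusion

In Hilbert spaces, the $\mathcal L^1$-norm of the output weights controls both the variational norm and the number of units. For perceptrons in the supremum norm, these two roles separate. Within the classes $\Sigma_\eta$, the first persists on $\mathbb R^d$ exactly up to $|\sigma'(t)|=O(1/|t|)$, and the second exactly up to $|\sigma'(t)|=O(1/(|t|\log|t|))$. Between the thresholds, every infinite network is a uniform limit of finite ones with no larger total output weight, but for some activation functions the convergence is arbitrarily slow.

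The thresholds are sharp for classes defined by a monotone majorant, and they do not classify individual activation functions. We have also not determined whether the triple logarithm in theorem 3 is needed, or by how much the exponent $1/2$ can be improved in a fixed dimension.

## Appendix: Tools from Empirical Processes

Let $P$ be a Borel probability measure on $\mathbb R^D$, and let $P_n$ be the empirical measure of $n$ independent samples from $P$. The first result follows from Vapnik and Chervonenkis (1971).

**Proposition 1.** *Almost surely, $\Delta(P,P_n)\to0$.*

The second is a case of theorem 2.14.1 in van der Vaart and Wellner (1996). Its measurability assumption holds because suprema over $\xi\in\mathbb R^D$ of jointly Borel functions are universally measurable.

**Proposition 2.** *Let $\psi:\mathbb R^D\times\mathbb R^D\to[-1,1]$ be Borel. Suppose that for every finitely supported probability measure $Q$ and every $\varepsilon\in(0,1]$, the functions $\psi(\xi,\cdot)$ can be covered by $\mathcal N(\varepsilon)$ balls of radius $\varepsilon$ in $\mathcal L^2(Q)$. Then, with an absolute constant $C$,*

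$$\mathbb E\sup_\xi\Big|\int\psi(\xi,y)\,d(P_n-P)(y)\Big|\le\frac C{\sqrt n}\int_0^1\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon.$$

The third is the linear case of Warren's bound, in the form given by Goldberg and Jerrum (1995).

**Proposition 3.** *If $h\ge p$, then a list of at most $h$ affine functions on $\mathbb R^p$ has at most $(8eh/p)^p$ distinct vectors of signs, where each sign is $-1$, $0$, or $1$.*

## References

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences, 74*, 97–114.

Barron, A. R. (1992). Neural net approximation. In *Proc. 7th Yale Workshop on Adaptive and Learning Systems* (pp. 69–72).

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory, 39*, 930–945.

Develin, M., & Sturmfels, B. (2004). Tropical convexity. *Documenta Mathematica, 9*, 1–27.

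Donahue, M., Gurvits, L., Darken, C., & Sontag, E. (1997). Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation, 13*, 187–220.

Dudley, R. M. (1978). Central limit theorems for empirical measures. *Annals of Probability, 6*, 899–929.

Girosi, F. (1995). Approximation error bounds that use VC-bounds. In *Proc. International Conference on Artificial Neural Networks* (Vol. 1, pp. 295–302).

Girosi, F., & Anzellotti, G. (1993). Rates of convergence for radial basis functions and neural networks. In R. J. Mammone (Ed.), *Artificial neural networks for speech and vision* (pp. 97–113). London: Chapman & Hall.

Goldberg, P. W., & Jerrum, M. R. (1995). Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning, 18*, 131–148.

Gurvits, L., & Koiran, P. (1997). Approximation and learning of convex superpositions. *Journal of Computer and System Sciences, 55*, 161–170.

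Ivanov, G., & Kadets, V. (2026). *Optimality of no-dimensional bounds in Banach spaces*. arXiv:2607.04093.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics, 20*, 608–613.

Kainen, P. C., & Kůrková, V. (2009). An integral upper bound for neural network approximation. *Neural Computation, 21*, 2970–2989.

Kainen, P. C., & Vogt, A. (2013). Bochner integrals and neural networks. In *Handbook on neural information processing* (pp. 183–214). Berlin: Springer.

Kůrková, V. (2012). Complexity estimates based on integral transforms induced by computational units. *Neural Networks, 33*, 160–167.

Ma, L., Siegel, J. W., & Xu, J. (2022). Uniform approximation rates and metric entropy of shallow neural networks. *Research in the Mathematical Sciences, 9*, 46.

Maiorov, V., & Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing, 25*, 81–91.

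Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–81*, no. 5, 1–12.

Shapiro, H. S. (1964). Some negative theorems of approximation theory. *Michigan Mathematical Journal, 11*, 211–217.

Siegel, J. W. (2025). Optimal approximation of zonoids and uniform approximation by shallow neural networks. *Constructive Approximation, 62*.

Talagrand, M. (1987). The Glivenko-Cantelli problem. *Annals of Probability, 15*, 837–870.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. New York: Springer.

van Handel, R. (2013). The universal Glivenko-Cantelli property. *Probability Theory and Related Fields, 155*, 911–934.

van Nuland, T. D. H. (2024). Noncompact uniform universal approximation. *Neural Networks, 173*, 106181.

Vapnik, V. N., & Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications, 16*, 264–280.

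Yukich, J. E., Stinchcombe, M. B., & White, H. (1995). Sup-norm approximation bounds for networks through probabilistic methods. *IEEE Transactions on Information Theory, 41*, 1021–1027.
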